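# How Far Ahead Must One Look to Choose a Good Toolkit?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the toolkit problem of Francetich and Kreps (2019), a Bayesian who looks $m$ periods ahead can keep the wrong toolkit forever, however patient she is. We determine how much this can cost her as the discount factor tends to one. For nonnegative payoffs, we find the exact fraction of the clairvoyance value that she is guaranteed, for every $m$ and every number of tools $d\ge3$. For $m=1$, the knowledge-gradient rule, it is $2/(1+\sqrt{2^d-1})$. When a toolkit pays the value of its best tool less rental costs, her worst-case loss is of order $\min\{1,d/m\}$, even if the tools are independent under each of her hypotheses. If her prior is also independent across tools, the order is $\min\{m,\,d,\,m^{1/5}+\ln d\}/m$.

Keywords: Heuristics, multi-armed bandits, limited lookahead, incomplete learning

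## 1 Introduction

A manager who is assembling a team may be able to think through the next few rounds of trial hires, but not through all of them. So she plans as though the trials will end after $m$ rounds, with the team that then looks best kept for good. She carries out the first step of this plan, sees the result, and plans again.

Francetich and Kreps (2019) call this heuristic ADP$m$, for approximate dynamic programming. Among the feasible heuristics that they simulate, ADP1 ranks first or second in all twelve scenarios. Yet their theory offers it no guarantee. Instead, they show by example that it can get stuck with an inferior toolkit at every discount factor. This paper asks how inferior that toolkit can be, and so how far ahead a patient decision maker must look.

ADP1 is the knowledge-gradient rule of Gupta and Miescke (1996), Frazier, Powell, and Dayanik (2008), and Ryzhov, Powell, and Frazier (2012). Its tendency to stop learning reflects the fact that small amounts of information can be worthless (Radner and Stiglitz, 1984; Frazier and Powell, 2010). Edwards, Fearnhead, and Glazebrook (2016) characterize when its learning bonus vanishes in exponential-family bandits, and Hay et al. (2012) study early stopping in selection problems. Wang and Powell (2016) prove a guarantee for the offline rule, assuming that the value of information is submodular. In the related problem of active search, Garnett et al. (2012) show that deeper lookahead can be arbitrarily better. We know of no earlier result that gives the worst-case cost, over all priors, of getting stuck at a given depth.

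The usual way to evaluate a rolling plan is to show that it does at least as well as the initial plan. That plan commits after $m$ observations, so its loss can be of order $m^{-1/2}$. We show that, for a given number of tools, the loss of ADP$m$ is only of order $1/m$. A patient decision maker keeps experimenting as long as *some* sample of size $m$ would change her mind, however unlikely that sample is. Her loss therefore depends on the most persuasive sample, while the loss of the initial plan depends on a typical one.

The role of the number of tools turns on the two levels of independence that Francetich and Kreps distinguish. For a given accuracy, the required depth is linear in the number of tools, and independence under each hypothesis does not reduce it. Full independence makes it logarithmic.

Section 2 sets up the model, and Section 3 describes the beliefs at which learning stops. Section 4 gives the exact guarantee for nonnegative payoffs. Section 5 treats independence, and Section 6 discusses limitations. All proofs are in the appendix.

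## 2 Formulation

We use the model of Francetich and Kreps (2019). At dates $t=0,1,\ldots$, the decision maker picks a toolkit $K_t$ from the subsets of a set $X$ of $d$ tools and earns $W(v_t,K_t)$. The states $v_t$ lie in a finite set $V$ and are i.i.d. with distribution $\mu$. Her prior $\pi_0$ over $\mu$ is supported on finitely many *hypotheses*, and $\pi_t$ is her posterior.

Choosing $K$ reveals the cell of a partition $\Gamma(K)$ that contains the state. This cell determines the payoff. Larger toolkits have weakly finer partitions, $X$ reveals the state, and $\emptyset$ reveals nothing.

### Notation and the heuristic

For a function $f$ on $V$, write $\mu(f)=\sum_v\mu(v)f(v)$. Let $w(\mu,K)$ be the expected payoff of $K$ under $\mu$, and let $w^*(\mu)=\max_Kw(\mu,K)$. For a belief $\pi$, let $\mathbf E_\pi$ denote the average over hypotheses, and put
$$w(\pi,K)=\mathbf E_\pi w(\mu,K),\qquad w^*(\pi)=\max_Kw(\pi,K),\qquad \bar w(\pi)=\mathbf E_\pi w^*(\mu).$$
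We call $\bar w(\pi_0)$ the *clairvoyance value*. It is also the limit of the optimal normalized payoff as the discount factor $\delta$ tends to one (Francetich and Kreps, 2019, Proposition 1).

Set $U^0(\pi)=w^*(\pi)$ and
$$U^j(\pi)=\max_K\big\{(1-\delta)w(\pi,K)+\delta\,\mathbf E[U^{j-1}(\tilde\pi)]\big\},$$
where $\tilde\pi$ is the posterior after one use of $K$.

**ADP$m$.** *Fix $m\ge1$. At each date $t$, use a toolkit that attains the maximum defining $U^m(\pi_t)$.*

Ties may be broken by any rule that uses only the observed history and independent randomization. Let
$$R_m(\delta)=(1-\delta)\,\mathbf E\sum_{t\ge0}\delta^tW(v_t,K_t),\qquad R_m=\liminf_{\delta\uparrow1}R_m(\delta).$$
Her *loss* is $\bar w(\pi_0)-R_m$.

### A special case and two levels of independence

In a *MAX problem*, a state lists tool values $v(x)\in[0,1]$, and she observes the values of the tools she carries. The payoff is
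$$W(v,K)=\max_{x\in K}v(x)-\sum_{x\in K}c_x,$$
with costs $c_x>0$ and $W(v,\emptyset)=0$.

The tools are *independent under each hypothesis* if every hypothesis is the product of its marginals $\mu^x$. They are *fully independent* if, in addition, the $\mu^x$ are independent under the prior. In that case every posterior is a product as well.

## 3 Where learning stops

A *sample* is a sequence $y\in V^m$. It is *possible* at $\pi$ if it has positive probability, and $\pi^y$ then denotes the posterior.

Call $(\pi,K)$ an *$m$-trap* if:

1. all hypotheses in the support of $\pi$ give the same probabilities to the cells of $\Gamma(K)$; and
2. $w^*(\pi^y)\le w(\pi,K)$ for every possible sample $y$.

Thus $K$ teaches her nothing, and no $m$ observations could persuade her to abandon it. We call $w(\pi,K)$ the *value* of the trap.

**Proposition 1.** *(a) Suppose that $(\pi_0,K)$ is an $m$-trap and $K$ is the only myopically optimal toolkit at $\pi_0$. Then, for every $\delta$, ADP$m$ chooses $K$ at every date.*

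*(b) In every problem, there is a probability distribution $\Lambda$ on $m$-traps such that*
$$\int\pi\,d\Lambda=\pi_0\qquad\text{and}\qquad R_m=\int w(\pi,K)\,d\Lambda.$$
*Under full independence, $\Lambda$ can be taken to involve only product beliefs.*

Part (b) says that the cost of her experiments vanishes in the limit, so that only the quality of the traps matters. Since $\bar w$ is linear, her loss equals $\int[\bar w(\pi)-w(\pi,K)]\,d\Lambda$. It therefore suffices to prove our guarantees at a single trap.

## 4 The exact guarantee

**Proposition 2.** *Let $d\ge3$ and $m\ge1$, and let $r>1$ solve*
$$r^m(r-1)=(2^d-2)\,\frac{m^m}{(m+1)^{m+1}}.$$
*Every problem with $d$ tools and $W\ge0$ satisfies $R_m\ge\bar w(\pi_0)/r$. In some such problem, $R_m(\delta)=\bar w(\pi_0)/r>0$ for every $\delta$. Moreover, $r\le2^{d/(m+1)}$.*

For $m=1$ the guaranteed fraction is $2/(1+\sqrt{2^d-1})$. With four tools, it is about 41% at depth one, 58% at depth two, and 88% at depth ten. If $d\to\infty$ and $m/d\to\alpha>0$, it tends to $2^{-1/\alpha}$. So looking as many periods ahead as there are tools secures half of the clairvoyance value and, asymptotically, no more.

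The proposition does not depend on the arms being sets. With $k$ in place of $2^d$, it holds for Bayesian bandits with $k\ge8$ arms, nonnegative rewards, finitely many outcomes, and any finitely supported prior.

## 5 Lookahead and independence

Payoffs in MAX problems can be negative, so we now measure the loss additively. Below, "of order" means bounded above and below by positive universal multiples. The constants do not depend on $d$, $m$, or the numbers of states and hypotheses.

**Proposition 3.** *(a) In every MAX problem, the loss is at most $\min\{1,\ d\ln2/(m+1)\}$.*

*(b) The worst-case loss is of order $\min\{1,d/m\}$. This remains true if all values are 0 or 1 and the tools are independent under each hypothesis.*

One might expect independence to help. She can imagine a sample in which all the tools of a promising toolkit succeed at once, and this seems to be strong evidence for each of them. But such a sample can be too good to be true. In our construction, every sample that says much about which tools to select is better explained by a second group of hypotheses, under which none of these toolkits is worth having.

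Full independence prevents evidence about one tool from discrediting another.

**Proposition 4.** *Consider MAX problems with full independence.*

*(a) If each tool has at most two possible values, the loss is at most $\ln(d+1)/(m+1)$, and the worst-case loss is of order $\min\{1,\ln(2d)/m\}$.*

*(b) With no restriction on the number of values, the worst-case loss is of order*
$$\min\Big\{1,\ \frac dm,\ \frac1{m^{4/5}}+\frac{\ln d}m\Big\}.$$

The term $m^{-4/5}$ arises because a sample from a single tool can also be too good to be true. The best companions for a tool depend on the fine shape of its distribution, and evidence about that shape can cast doubt on its overall quality. The effect is limited because a tool's contribution to a toolkit is a convex function of its value. The exponent is the one familiar from estimating a convex function under squared error.

Table 1 restates the two propositions in terms of depth.

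| MAX problems | Order of the depth required |
|---|---|
| All | $d/\varepsilon$ |
| Independent under each hypothesis | $d/\varepsilon$ |
| Fully independent | $\min\{d/\varepsilon,\ \varepsilon^{-5/4}+(\ln d)/\varepsilon\}$ |
| Fully independent, two-valued tools | $\ln(2d)/\varepsilon$ |

Table 1. Depth necessary and sufficient for a worst-case loss of at most $\varepsilon$, for $\varepsilon$ below a universal constant.

## 6 Concluding remarks

In the simulations of Francetich and Kreps (2019), dependence among tools helps the heuristics find the right toolkit, because information about tools left behind arrives for free. In the worst case it has the opposite effect, raising the required depth from logarithmic to linear in the number of tools.

Our lower bounds on the loss hold at every discount factor and under every tie-breaking rule. Our upper bounds fix the problem and then let $\delta$ tend to one; we do not claim that the convergence is uniform across problems. We have also not addressed the cost of computing an $m$-step plan.

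## A Appendix: Proofs

The letter $C$ denotes universal constants, which may change from line to line. For a sequence $y$, write $\mu[y]=\prod_i\mu(y_i)$ and $f[y]=\prod_if(y_i)$. If $f\ge0$ and $\mu(f)>0$, let $\mu_f$ be the tilted distribution $\mu_f(v)=\mu(v)f(v)/\mu(f)$.

Given a belief $\pi$, let $p(y)=\mathbf E_\pi\mu[y]$ and define
$$h(f)=\max_{y\in V^m:\ p(y)>0}\mathbf E_{\pi^y}\mu(f).$$
This is the highest expectation of $f$ that a sample can induce. It is monotone in $f$ and at least $\mathbf E_\pi\mu(f)$.

Five lemmas precede the proofs of the propositions. Lemmas 2–4 are needed only for Proposition 4(b).

**Lemma 1.** *(a) If $f\ge0$, then $\mathbf E_\pi[\mu(f)^{m+1}]\le h(f)\,\mathbf E_\pi[\mu(f)^m]$.*

*(b) Given $f_1,\ldots,f_n\ge0$, let $Y(\mu)=\max\{1,\max_i\mu(f_i)/h(f_i)\}$, with $0/0=0$. Then $\mathbf E_\pi Y^{m+1}\le n+1$ and $\mathbf E_\pi[1-1/Y]\le\ln(n+1)/(m+1)$.*

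*Proof.* For every $y$, we have $\mathbf E_\pi[\mu[y]\mu(f)]\le h(f)\mathbf E_\pi\mu[y]$. Multiplying by $f[y]$ and summing over $y$ gives (a). With Hölder's inequality, (a) gives $\mathbf E_\pi[\mu(f)^{m+1}]\le h(f)^{m+1}$, and the first claim in (b) follows. The second follows from $1-1/Y\le\ln Y$ and Jensen's inequality. ∎

The next lemma replaces the number of functions by the cost of coding their tilts, in the sense of Shtarkov (1987).

**Lemma 2.** *Take an indexed family of functions $f\ge0$ and real numbers $\rho(f,y)$, defined when $f[y]>0$, which may depend on the index of $f$. Suppose that for each $\mu$ in the support of $\pi$ there is a measure $Q_\mu$ on $V^m$, of mass at most one, such that*
$$\mu_f[y]\le e^{\rho(f,y)}Q_\mu(y)\qquad\text{whenever }\mu(f)>0\text{ and }f[y]>0.$$
*Then there is $T(\mu)\ge0$ with $\mathbf E_\pi T\le1$ such that, for every $\mu$ in the support and every $f$ in the family with $\mu(f)>0$,*
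$$m\ln\frac{\mu(f)}{h(f)}\le\ln T(\mu)+\sum_y\mu_f[y]\,\rho(f,y).$$

*Proof.* Let $Q=\mathbf E_\pi Q_\mu$ and $T(\mu)=\sum_{y:p(y)>0}\mu[y]Q(y)/p(y)$. Then $\mathbf E_\pi T\le1$.

Suppose $p(y)f[y]>0$. Every hypothesis in the support of $\pi^y$ has $\mu(f)>0$, and Jensen's inequality gives $h(f)^{-m}\le\mathbf E_{\pi^y}[\mu(f)^{-m}]$. Multiplying by $p(y)f[y]$ and using the assumption,
$$p(y)f[y]\,h(f)^{-m}\le e^{\rho(f,y)}Q(y).$$
Now fix $\mu$, multiply by $\mu[y]e^{-\rho(f,y)}/p(y)$, and sum over these $y$:
$$\Big(\frac{\mu(f)}{h(f)}\Big)^m\sum_y\mu_f[y]e^{-\rho(f,y)}\le T(\mu).$$
Take logarithms and apply Jensen's inequality again. ∎

**Lemma 3.** *Let $\mathcal G$ be the set of convex, 2-Lipschitz functions from $[0,1]$ to $[1,2]$. For every finitely supported $\mu$ on $[0,1]$ and every $n\ge0$, summing over sequences $y$ of length $n$,*
$$\sum_y\sup_{g\in\mathcal G}\mu_g[y]\le\exp(Cn^{1/5}).$$

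*Proof.* We use the method of Cesa-Bianchi and Lugosi (2001) and three published facts.

- For $0<s\le1$, the set $\mathcal G$ is covered by at most $\exp(Cs^{-1/2})$ sup-norm balls of radius $s$ centered in $\mathcal G$ (Bronshtein, 1976).
- Let $y_1,\ldots,y_n$ be i.i.d. Take a family of mean-zero functions with sup-norm diameter $\Delta$ and covering numbers $N(s)$. Then $Z=\sup_f\sum_if(y_i)$ satisfies $\mathbf EZ\le C\sqrt n\int_0^\Delta\sqrt{\ln N(s)}\,ds$ (the sub-Gaussian form of the bound of Dudley, 1967).
- If changing one $y_i$ changes $Z$ by at most $\kappa$, then $\ln\mathbf Ee^Z\le\mathbf EZ+n\kappa^2/8$ (McDiarmid, 1989).

The case $n=0$ is trivial. Otherwise cover $\mathcal G$ by at most $\exp(Cn^{1/5})$ balls of radius $s=n^{-2/5}$. For $g$ in the ball centered at $g_0$, put
$$f=\frac{g\,\mu(g_0)}{g_0\,\mu(g)}-1.$$
Then $\mu_{g_0}(f)=0$, the map $g\mapsto f$ is $C$-Lipschitz in the sup norm, and $|f|\le Cs$. With $Z$ the supremum over this ball,
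$$\mu_g[y]=\mu_{g_0}[y]\prod_i(1+f(y_i))\le\mu_{g_0}[y]\,e^{Z(y)}.$$
Under $\mu_{g_0}$, the three facts give $\ln\mathbf Ee^Z\le C\sqrt n\,s^{3/4}+Cns^2\le Cn^{1/5}$. Sum over the balls. ∎

Let $\Phi$ be the set of convex, nondecreasing, 1-Lipschitz functions $\phi$ on $[0,1]$ with $\phi(0)=0$.

**Lemma 4.** *Let $\pi$ be a belief about distributions on $\{0,1/m,\ldots,1\}$. There is $T(\mu)\ge0$ with $\mathbf E_\pi T\le1$ such that, for every $\mu$ in the support, every $\phi\in\Phi$, and every $\epsilon\ge Cm^{-4/5}+\ln(1+T(\mu))/m$,*
$$h(\phi)\ge\mu\big((\phi-\epsilon\sqrt\phi\,)^+\big).$$

*Proof.* We apply Lemma 2 to the functions $f=\phi\mathbf 1\{\phi>\tau\}$, indexed by $\phi\in\Phi$ and $\tau\ge m^{-2}$.

*Step 1: cutting $f$ into pieces.* Where $f(z)>0$, the left derivative satisfies $\phi(z)\le\phi'(z)\le1$. Give such a grid point the label
$$1+\lfloor\log_2(1/\phi(z))\rfloor+\lfloor\log_2(1/\phi'(z))\rfloor,$$
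which is at most $J=1+\lfloor4\log_2m\rfloor$. Let $A_j$ be the set of points with label $j$. Both floors are monotone in $z$. Hence $A_j$ is an interval of the grid, and each of $\phi$ and $\phi'$ varies by a factor of at most two on its convex hull $[z,z+\ell]$. Since
$$\ell\phi'(z)\le\phi(z+\ell)-\phi(z)\le\phi(z),$$
the function $s\mapsto\phi(z+\ell s)/\phi(z)$ belongs to $\mathcal G$.

*Step 2: constructing $Q_\mu$.* If $f[y]>0$, let $m_j$ count the entries of $y$ in $A_j$, and call $P=(A_j,m_j)_{j\le J}$ the *pattern* of $(f,y)$. There are at most $(m+2)^{3J}\le\exp(Cm^{1/5})$ patterns. Fix $\mu$, and let $S_P(y)$ be the supremum of $\mu_f[y]$ over those $f$ with $\mu(f)>0$ for which $(f,y)$ has pattern $P$. An empty supremum is zero.

Write $q_j=\mu_f(A_j)$. A nonzero $\mu_f[y]$ factors as
$$\prod_jq_j^{m_j}\ \cdot\ \prod_j\prod_{i:\,y_i\in A_j}\mu_f(y_i\mid A_j).$$
The first factor is at most $1/M$, where $M=m!/\prod_jm_j!$ is the number of ways to assign the labels to positions. For each assignment, Step 1 lets us apply Lemma 3 to each conditional distribution $\mu(\cdot\mid A_j)$, after rescaling the interval. Therefore
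$$\sum_yS_P(y)\le\exp\Big(C\sum_jm_j^{1/5}\Big).$$
Put $\rho_P=C(m^{1/5}+\sum_jm_j^{1/5})$. For $C$ large enough, $Q_\mu=\sum_Pe^{-\rho_P}S_P$ has mass at most one. The assumption of Lemma 2 thus holds with $\rho(f,y)=\rho_P$, which does not depend on $\mu$.

*Step 3: the bound.* Suppose $\mu(f)>0$, and let $b=\mu(\sqrt f)/\mu(f)\ge1$. On $A_j$ we have $f^{-1/2}\ge2^{(j-1)/4}$, so $q_j\le b\,2^{-(j-1)/4}$. By concavity,
$$\sum_y\mu_f[y]\rho(f,y)\le Cm^{1/5}\Big(1+\sum_jq_j^{1/5}\Big)\le Cb\,m^{1/5}.$$
Lemma 2 gives $\ln(\mu(f)/h(f))\le b\epsilon$. Hence
$$h(\phi)\ge h(f)\ge\mu(f)(1-b\epsilon)=\mu(f-\epsilon\sqrt f).$$
The outer inequality also holds when $\mu(f)=0$. Finally, take $\tau=\epsilon^2$, which is allowed because we may assume $C\ge1$. ∎

The last lemma produces traps from samples that are too good to be true. It uses two hypercubes of hypotheses of the kind familiar from Assouad (1983).

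**Lemma 5.** *Consider a MAX problem with equally likely hypotheses $\mu_{i,\sigma}$, where $i\in\{1,2\}$ and $\sigma\in\{-1,1\}^D$. Suppose that, for some $g,\beta>0$ and some $b$:*

*(i) $\mu_{i,\sigma}(v)=f_i(v)\exp\big(ig\sum_j\sigma_js_j(v)\big)$ for some functions $s_j$ and $f_i>0$ with $f_2\ge e^{-D/(32m)}f_1$;*

*(ii) for each $K$ there are $\alpha_j(K)\in[-1,1]$ such that $w(\mu_{1,\sigma},K)\le b+\frac\beta D\sum_j\alpha_j(K)\sigma_j$ for all $\sigma$;*

*(iii) $w^*(\mu_{1,\sigma})\ge b+\beta/2$ and $w^*(\mu_{2,\sigma})\le b-\beta$ for all $\sigma$.*

*Then adding one tool of constant value 1, at a suitable cost, gives a problem with $\bar w(\pi_0)-R_m(\delta)\ge\beta/12$ for every $\delta$.*

*Proof.* Given a sample $y$, let $u_j=g\sum_ts_j(y_t)$. The posterior weight of group $i$ is proportional to $f_i[y]\prod_j\cosh(iu_j)$. Conditional on group 1, the mean of $\sigma_j$ is $\tanh u_j$.

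If $\sum_j|\tanh u_j|\le D/4$, then (ii) and (iii) show that every toolkit has posterior value at most $b+\beta/4$.

Otherwise $\sum_j\tanh^2u_j\ge D/16$. Since
$$\frac{\cosh2u}{\cosh u}\ge\cosh u\ge\exp\big(\tfrac12\tanh^2u\big),$$
condition (i) shows that group 2 has posterior weight at least $1/2$. Payoffs in group 1 are at most $b+\beta$, so every toolkit has posterior value at most $b$.

Let $a=b+\beta/3$, which is less than 1 by (iii), and give the new tool cost $1-a$. Alone it pays $a$, and with any other tool it pays less. By Proposition 1(a), she carries it alone forever. But $\bar w(\pi_0)\ge\frac12(b+\beta/2)+\frac12a=a+\beta/12$. ∎

**Proof of Proposition 1.** *Part (a).* Let $a=w(\pi_0,K)$. Any belief reached within $m$ periods is an average of the $\pi_0^y$, so its myopic value is at most $a$. It is exactly $a$, because $K$ yields $a$ under every hypothesis. By backward induction, $U^{m-j}=a$ at every belief reached after $j$ periods. Her first choice thus maximizes $(1-\delta)w(\pi_0,\cdot)+\delta a$. She chooses $K$, and her belief does not move.

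*Part (b).* Let $|W|\le B$. Define the continuous functions
$$I(\pi,K)=\mathbf E\|\tilde\pi-\pi\|_1,\qquad F(\pi)=\sum_{y\in V^m}\max_{K'}\mathbf E_\pi\big[\mu[y]\,w(\mu,K')\big].$$
Both $I(\pi,K)$ and $F(\pi)-w(\pi,K)$ are nonnegative, and they vanish together exactly at $m$-traps. Write $I_t=I(\pi_t,K_t)$.

We first bound the total movement of beliefs. Say that $K$ *separates* $\mu$ and $\mu'$ if they differ on some cell of $\Gamma(K)$. Bayes' rule gives $I(\pi,K)\le2\sum\pi(\mu)\pi(\mu')$, where the sum is over separated ordered pairs. One use of $K$ multiplies $\sqrt{\pi(\mu)\pi(\mu')}$, in expectation, by
$$\sum_{A\in\Gamma(K)}\sqrt{\mu(A)\mu'(A)}.$$
This factor is at most one. By finiteness, it is at most $1-\eta$, for some $\eta>0$, whenever $K$ separates the pair. Telescoping gives
$$\sum_t\mathbf E\Big[\sqrt{\pi_t(\mu)\pi_t(\mu')}\ \mathbf 1\{K_t\text{ separates }\mu,\mu'\}\Big]\le1/\eta.$$
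Hence $\sum_t\mathbf E\sqrt{I_t}$ is bounded independently of $\delta$.

Next, each $U^j$ is a maximum, over plans, of linear functions of $\pi$ with coefficients in $[-B,B]$. So it is $B$-Lipschitz. Also $U^{m-1}\le U^m$, because a plan may commit early. The definition of $K_t$ therefore gives
$$U^m(\pi_t)\le(1-\delta)w(\pi_t,K_t)+\delta U^m(\pi_t)+BI_t.$$
It follows that $U^m(\pi_t)-w(\pi_t,K_t)\le\min\{2B,\ BI_t/(1-\delta)\}$. The plan that uses $X$ for $m$ periods shows that $U^m\ge F-2Bm(1-\delta)$. Together,
$$F(\pi_t)-w(\pi_t,K_t)\le2Bm(1-\delta)+2B\sqrt{I_t/(1-\delta)}.$$

Let $\Lambda_\delta$ be the mixture of the laws of $(\pi_t,K_t)$ with weights $(1-\delta)\delta^t$. The last display and the bound on $\sum_t\mathbf E\sqrt{I_t}$ give
$$\int(F-w+I)\,d\Lambda_\delta=O(\sqrt{1-\delta}).$$
Moreover, $\int w\,d\Lambda_\delta=R_m(\delta)$, and $\int\pi\,d\Lambda_\delta=\pi_0$ because beliefs form a martingale. Take $\delta\uparrow1$ along a sequence with $R_m(\delta)\to R_m$. By compactness, a subsequence of the $\Lambda_\delta$ converges weakly, and its limit has the required properties. The final claim holds because the product beliefs form a closed set. ∎

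**Proof of Proposition 2.** Put $k=2^d$, $\gamma=m^m/(m+1)^{m+1}$, and
$$\psi(z)=z^m(z-1)+\gamma.$$
This function is nonnegative on $[0,\infty)$ and is convex and increasing on $[1,\infty)$. Also $\psi(r)=(k-1)\gamma$. Its tangent at $r$, evaluated at 1, equals
$$\gamma\big[1-(k-2)m(r-1)/r\big].$$
This is nonpositive. Otherwise $k\ge8$ would give $r-1<1/(5m)$, and so $r^m(r-1)<e^{1/5}/(5m)<1/m$. But $(k-2)\gamma\ge6/(e(m+1))>1/m$.

*The guarantee.* Take a trap $(\pi,K)$ of value $a$. If $a=0$, all expected payoffs vanish on the support of $\pi$, and there is nothing to prove. Otherwise let $z_{K'}=w(\mu,K')/a$ and $Y=\max_{K'}z_{K'}$, noting that $z_K=1$. Lemma 1(a), applied to $W(\cdot,K')$, gives $\mathbf E_\pi\psi(z_{K'})\le\gamma$. Furthermore,
$$\sum_{K'\ne K}\psi(z_{K'})\ge\psi(r)+\psi'(r)(Y-r).$$
For $Y>1$ this follows from convexity, and for $Y=1$ from the sign of the tangent. Taking expectations gives $\mathbf E_\pi Y\le r$, that is, $\bar w(\pi)\le ra$. Now apply Proposition 1(b).

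*Sharpness.* Let $V$ be the set of nonempty toolkits, each of which reveals the state. Put $s=m/(m+1)$ and $Z=r+(k-2)s$. Let $W(v,\emptyset)=1$, and let $W(v,K)=Z\,\mathbf 1\{v=K\}$ for $K\ne\emptyset$. There is one hypothesis for each nonempty $K$. It gives probability $r/Z$ to state $K$ and $s/Z$ to each other state. The prior is uniform, and $\bar w(\pi_0)=r$.

Toolkit $K$ pays $r$ on average under its own hypothesis and $s$ under the others. The sample most favorable to $K$ consists of $m$ copies of state $K$. After it, the expected payoff of $K$, less 1, is proportional to
$$r^m(r-1)-(k-2)s^m(1-s)=0.$$
At the prior, that payoff is strictly below 1. Proposition 1(a) gives $R_m(\delta)=1$. In this example $h(W(\cdot,K))=1$ for all $k-1$ nonempty toolkits, so Lemma 1(b) gives $r^{m+1}\le k$.

*General bandits.* In the proof of Proposition 1(b), let $F$ instead be the largest expected myopic value after $m$ pulls of a single arm. At the limiting pairs $(\pi,K)$, no $m$ pulls of any arm $K'$ can raise its value above $a$. That is all Lemma 1(a) needs for $W(\cdot,K')$. The example works for any $k$. ∎

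**Proof of Proposition 3.** *Part (a).* At a trap of value $a\ge0$, apply Lemma 1(b) to the $2^d-1$ functions $f_K(v)=\max_{x\in K}v(x)$. Since $h(f_K)\le a+\sum_{x\in K}c_x$,
$$w(\mu,K)-a\le\mu(f_K)-h(f_K)\le1-1/Y.$$
The outer inequality also holds for $K=\emptyset$. Maximize over $K$, take expectations, and apply Proposition 1(b).

*Part (b).* For $d\le3$, use the example in the proof of Proposition 4(a). For $d\ge4$, let $D=\lfloor d/2\rfloor-1$. Here and below, unused places are filled with tools of constant value zero. Put
$$q=\frac1{8D},\qquad\theta=\frac1{1+q},\qquad g=g_0\min\{1,D/m\},\qquad\beta=\frac g{16},$$
where $g_0>0$ is a small universal constant.

There are $2D$ paired tools $(j,e)$, with $j\le D$ and $e=\pm1$, and one *anchor*. Under $\mu_{i,\sigma}$ their values are independent and equal to 0 or 1:

- Tool $(j,e)$ is worth 1 with odds $q\exp(ig\,e\,\sigma_j)$. It costs $c=q\theta^{D+1}/2$.
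- The anchor is worth 1 with probability $\frac12-(i-1)g$. It costs $1/8$.

We check the conditions of Lemma 5. The form in (i) holds with $s_j(v)=v(j,1)-v(j,-1)$. For small $g_0$,
$$\frac{f_2}{f_1}\ge(1-2g)\Big(\frac{1+q^2+2q\cosh g}{1+q^2+2q\cosh2g}\Big)^D\ge\exp(-3g)\ge\exp\Big(-\frac D{32m}\Big).$$

Let $P$ be the probability that all paired tools in $K$ are worth zero. Then $P\ge1-2Dq\exp(2g)\ge1/2$. Adding the anchor therefore raises the payoff under every hypothesis, and it suffices to check (ii) and (iii) for toolkits that contain it.

Suppose $K$ has the anchor and $n$ paired tools. Expanding $\ln P$ in $g$ and using $nq\le1/4$,
$$P=\theta^n\Big(1-igq\theta\sum_{(j,e)\in K}e\sigma_j\Big)+O(g^2),$$
with a universal implied constant. Hence
$$w(\mu_{i,\sigma},K)=w_0(n)+\frac{i\beta}D\sum_j\alpha_j(K)\sigma_j-(i-1)gP+O(g^2),$$
where
$$w_0(n)=\tfrac78-\tfrac12\theta^n-cn,\qquad\alpha_j(K)=\theta^{n+1}\sum_{e:(j,e)\in K}e\ \in[-1,1].$$
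For small $g_0$, the error term is at most $\beta/8$ in absolute value. Since $w_0(n+1)-w_0(n)=q(\theta^{n+1}-\theta^{D+1})/2$, the function $w_0$ is maximized at $D$.

Set $b=w_0(D)+\beta/8$. Then (ii) holds. Under $\mu_{1,\sigma}$, the anchor together with the tools $(j,\sigma_j)$ pays at least $b+\beta/2$, because $\theta^{D+1}\ge3/4$. In group 2 we have $gP\ge8\beta$, so all payoffs are at most $b-6\beta$. Thus (iii) holds, and the loss is at least $g/192$. ∎

**Proof of Proposition 4.** *Part (a), upper bound.* Take a trap with a product belief and value $a$. Apply Lemma 1(b) to the indicators $f_x$ that tool $x$ takes its higher value. Because the belief is a product, a single possible sample attains all the $h(f_x)$ at once. After this sample, she predicts that the tools are independent and that $x$ is high with probability $h(f_x)\ge\mu(f_x)/Y$, for every $\mu$ in the support.

Draw values from $\mu$, and demote each high value independently with probability $1-1/Y$. The result is stochastically below her prediction. The maximum within a toolkit falls only if a designated maximizer is demoted, so its expectation falls by at most $1-1/Y$. Hence $w^*(\mu)-a\le1-1/Y$, and the bound follows.

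*Part (a), lower bound.* Let each tool cost $1/2$ and be worth 0 or 1. A good tool is worth 1 with probability $(1+\epsilon)/2$ and a bad one with probability $(1-\epsilon)/2$, where
$$\epsilon=\tanh\frac{\ln(2d)}{2m}.$$
Tools are good independently, with prior odds $1/(2d)$. No sample raises these odds above one, so no single tool ever has a positive posterior payoff. Larger toolkits have negative payoffs. By Proposition 1(a), she chooses $\emptyset$ forever. Some tool is good with probability at least $1/3$, so her loss is at least $\epsilon/6$.

*Part (b), upper bound.* In view of Proposition 3(a), it suffices to prove the bound $C(m^{-4/5}+\ln(1+d)/m)$ at a trap with a product belief $\pi$ and value $a$.

Round all values down to multiples of $1/m$, and let $\mu^x$ now denote the law of the rounded value of $x$. Apply Lemma 4 to each tool, obtaining $h_x$ and $T_x$. Fix a hypothesis $\mu$ in the support and a toolkit $K$ that is optimal for it before rounding. Put
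$$\epsilon=Cm^{-4/5}+\frac1m\ln\Big(1+\sum_xT_x(\mu^x)\Big).$$
We will show that
$$w^*(\mu)\le a+4\epsilon+1/m.\tag{A.1}$$
This is enough, since $\mathbf E_\pi\epsilon\le Cm^{-4/5}+\ln(1+d)/m$. As $a\ge0$, we may assume $K\ne\emptyset$.

Draw the rounded values under $\mu$. Order the tools, and call $x\in K$ the *winner* if $(v(x),x)$ is lexicographically largest. Let $G_x(z)$ be the probability that $x$ would win with value $z$. We claim that
$$\sum_{x\in K}\mu^x\big(\sqrt{G_x}\big)\le2.\tag{A.2}$$
Indeed, at $(z,x)$ the distribution function of the winning pair jumps from $G_x(z)\mu^x([0,z))$ to $G_x(z)\mu^x([0,z])$. Its square root therefore jumps by at least $\frac12\sqrt{G_x(z)}\,\mu^x(\{z\})$. The jumps of the square root sum to one, which proves (A.2).

Next, independently for each $x$, reset a value $z$ to zero with probability
$$\kappa_x(z)=\min\{1,\ \epsilon/\sqrt{G_x(z)}\},$$
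taken to be 1 if $G_x(z)=0$. Call the resulting law $\tilde\mu^x$. The expected maximum falls by at most the probability that the winner is reset. By (A.2), this probability is $\sum_x\mu^x(G_x\kappa_x)\le2\epsilon$.

For $\phi\in\Phi$ we have, pointwise,
$$(\phi-\epsilon\sqrt\phi\,)^+\ge(1-\kappa_x)\phi-\epsilon\sqrt{G_x}.$$
This is trivial where $\kappa_x=1$. Elsewhere it follows from $\sqrt\phi\le\phi/\sqrt{G_x}+\sqrt{G_x}$. So Lemma 4 gives
$$h_x(\phi)\ge\tilde\mu^x(\phi)-\epsilon\,\mu^x\big(\sqrt{G_x}\big)\qquad\text{for all }\phi\in\Phi.\tag{A.3}$$

Now replace the laws $\tilde\mu^x$ one at a time. At the turn of $x$, let $M$ be the maximum of the other tools in $K$ under their current laws, with $M=0$ if there are none. The expected overall maximum is $\mathbf EM+\tilde\mu^x(\phi)$, where $\phi(z)=\mathbf E(z-M)^+$ belongs to $\Phi$. Replace $\tilde\mu^x$ by her predictive law after a rounded sample of tool $x$ that attains $h_x(\phi)$. By (A.2) and (A.3), all these replacements together lower the expected maximum by at most $2\epsilon$.

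Because $\pi$ is a product, the selected rounded samples occur together with positive probability. Given this event, her predictive law for the rounded values is the product of the replacement laws. Her expected unrounded payoff from $K$ is then at least $w^*(\mu)-1/m-4\epsilon$. But it is also an average of numbers $w(\pi^y,K)\le a$. This proves (A.1).

*Part (b), lower bound.* We have
$$\min\{m,d,m^{1/5}+\ln d\}\le\min\{d,m^{1/5}\}+\min\{m,\ln d\}.$$
Part (a) covers the second term and the case $d\le3$. So let $d\ge4$ and $D=\min\{\lfloor d/2\rfloor-1,\lfloor m^{1/5}\rfloor\}$. We construct a problem with loss at least a constant times $D/m$. Put
$$q=\frac1{4D},\quad\theta=1-q,\quad\lambda=\frac2{4-q},\quad g=\frac{D^3}{8m},\quad t_i=\tanh(ig),\quad\beta=\frac{q^2t_1}{6(4-q)},\quad z_l=\frac l{6D}.$$
Then $g\le1/8$ and $D/(6144m)\le\beta\le D/(2880m)$.

Only one tool, the *anchor*, has an unknown distribution. It costs $1/10$. Under $\mu_{i,\sigma}$, its values have the following probabilities, for $j=1,\ldots,D$:

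| Value | Probability |
|---|---|
| $0$ | $1/4+6(i-1)\beta$ |
| $z_{3j-2}$ | $q\lambda(1-\sigma_jt_i)$ |
| $z_{3j-1}$ | $q(1+\sigma_jt_i)$ |
| $z_{3j}$ | $q(1-\lambda)(1-\sigma_jt_i)$ |
| $1$ | $1/4-6(i-1)\beta$ |

For each $j$ there is also a *lower partner* of height $z_{3j-1}$ and an *upper partner* of height $z_{3j}$. Each partner is worth its height with probability $q$ and zero otherwise, independently of everything else. Full independence therefore holds, and it is preserved when the constant tool of Lemma 5 is added.

Let $n_K(z)$ count the partners in $K$ of height above $z$, and let $n_0(z)$ count all lower partners of height above $z$. Let $F_0$ be the anchor's distribution function with $t_i$ and $\beta$ replaced by zero. A partner of height $H$ costs $q\int_0^HF_0\,\theta^{n_0}\,dz>0$.

We check the conditions of Lemma 5. Let $s_j$ equal 1 when the anchor is worth $z_{3j-1}$, equal $-1$ when it is worth $z_{3j-2}$ or $z_{3j}$, and equal 0 otherwise. The identity $1\pm t_i=e^{\pm ig}/\cosh(ig)$ gives the form in (i). Since $D^5\le m$,
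$$f_2/f_1\ge\min\{e^{-2g^2},\,1-24\beta\}\ge e^{-D/(32m)}.$$

Partners are worth at most $1/2$, so the anchor adds at least $(1/4-6\beta)/2>1/10$ to the expected maximum. As before, it suffices to consider toolkits that contain it. If the anchor had distribution $F_0$, such a toolkit would pay
$$w_0(K)=\frac9{10}-\int_0^1F_0\,\big[\theta^{n_K}+q\,\theta^{n_0}n_K\big]\,dz.$$
The function $n\mapsto\theta^n+q\theta^{n_0}n$ has increments $q(\theta^{n_0}-\theta^n)$. So it is minimized over the integers at $n_0$ and $n_0+1$. Every toolkit with exactly one partner from each pair has $n_K\in\{n_0,n_0+1\}$ everywhere. All such toolkits therefore attain $b=\max_Kw_0(K)$.

Under $\mu_{i,\sigma}$, the anchor's distribution function is $F_0$ plus the following terms:

- $6(i-1)\beta$ on $[0,1)$;
- $-q\lambda\sigma_jt_i$ on $[z_{3j-2},z_{3j-1})$, for each $j$;
- $q(1-\lambda)\sigma_jt_i$ on $[z_{3j-1},z_{3j})$, for each $j$.

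On these last two intervals, $n_K$ is constant except for a drop of one at $z_{3j-1}$ if $K$ contains the lower partner $j$. Also,
$$\lambda-(1-\lambda)=\frac q{4-q},\qquad\lambda\theta-(1-\lambda)=-\frac q{4-q}.$$
It follows that
$$w(\mu_{i,\sigma},K)=w_0(K)+\frac{t_i}{t_1}\,\frac\beta D\sum_j\alpha_j(K)\sigma_j-6(i-1)\beta\int_0^1\theta^{n_K}\,dz.$$
Here $\alpha_j(K)=\pm\theta^{n_K(z_{3j-1})}$, with the minus sign exactly when $K$ contains the lower partner $j$.

Condition (ii) is now immediate. Under $\mu_{1,\sigma}$, take the upper partner when $\sigma_j=1$ and the lower partner otherwise. This pays at least $b+\beta\theta^D\ge b+3\beta/4$. In group 2, we have $t_2\le2t_1$ and $\int_0^1\theta^{n_K}\,dz\ge1/2$, so every payoff is at most $b+2\beta-3\beta$. Thus (iii) holds, and Lemma 5 gives a loss of at least $\beta/12\ge D/(73728\,m)$. ∎
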